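# The stripe–patch transition in ocular dominance patterns: a proof for strong eye preference and uniform axonal output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chklovskii and Koulakov compared the wire lengths of a few ocular dominance patterns and predicted that stripes give way to patches when the minority eye holds about 40% of the cortex. We prove a form of this prediction in which all layouts compete. We use their continuous model with one added rule: neurons of the same class send equal numbers of connections to the other class. We take the limit in which same-eye connections greatly outnumber other-eye connections. For minority fractions from 40% to 50%, no layout has less wire than straight periodic stripes in this limit. If the optimal period fits the periodic domain, these stripes are the only optimal pattern. For minority fractions up to 35%, on large domains, a lattice of patches beats stripes, and every optimal pattern contains a number of minority islands proportional to the area. In this setting the transition therefore lies between 35% and 40%.

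## I. INTRODUCTION

In macaque primary visual cortex, neurons that prefer the same eye form stripes where the eyes are equally represented. Where one eye is scarce, its territory breaks into patches. Mitchison (1991) proposed that ocular dominance (OD) patterns save wire. Chklovskii and Koulakov (1999) made this quantitative by requiring each neuron to receive $N_s$ connections from its own class and $N_o$ from the other class. Among the phases they compared, *Stripes* lost to *Patches* at a minority fraction near $0.4$. Simulated annealing later gave about $0.38$ (Koulakov and Chklovskii, 2003). That study, like von der Malsburg (1979), attributed the transition to the cost of the borders between monocular regions.

These calculations leave two questions open. Are stripes better than every other layout, including bent, branched, broken and partly mixed ones? If so, how unequal can the eyes be before this stops being true?

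We answer both for $N_s/N_o\to\infty$ under one additional wiring rule. The original rules fix what a neuron receives, but they allow a few neurons to supply all the other-eye input of the cortex. We require this output to be shared equally within each class. We then prove that the transition lies between $0.35$ and $0.40$.

The limiting wire length is the sum of a perimeter and a transport distance. For equal fractions this energy was studied by Peletier and Veneroni (2009), who used an estimate of Peletier and Röger (2009) to obtain the sharp lower bound attained by stripes. Bourne et al. (2014) proved optimality of the triangular lattice for point particles with quadratic transport cost.

For other isotropic energies, stripe ground states were established by Daneri and Runa (2024) and Reggiani (2026a). The closest result for unequal fractions is that of Reggiani (2026b) on the Ohta–Kawasaki energy. It gives stripes in a non-explicit neighborhood of $1/2$, and that paper notes that a window of realistic width would probably require new ideas. We treat a different energy, and obtain a window that reaches to within $0.05$ of the point where stripes fail.

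The obstacle at unequal fractions is that a border saves wire by curving around the minority class. Every island collects this saving. Our main step shows that the two ends of an island cost more than the saving, whatever its shape.

## II. RESULTS

Neurons have unit density on a square torus. A *layout* is a measurable function $u$ with values in $[0,1]$, the local fraction of left-eye neurons, which we extend periodically to the plane. Its mean is $f$. By symmetry we take $0<f\le 1/2$.

Each neuron receives connections from the $N_s$ nearest neurons of its own class. For a left-eye neuron at $x$, their total length is
$$\int_0^\infty\Big(N_s-\int_{B(x,r)}u\Big)_+dr .$$
For a right-eye neuron, replace $u$ by $1-u$.

Connections from right-eye neurons at $y$ to left-eye neurons at $x$ have a density $\gamma(x,y)$ with
$$0\le\gamma\le u(x)(1-u(y)),\qquad \int\gamma\,dy=N_ou(x),\qquad \int\gamma\,dx=\frac{fN_o}{1-f}\,(1-u(y)). \tag{1}$$
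The opposite direction obeys the same conditions with the classes exchanged. The last condition in (1) is the added rule of *uniform output*. Let $\mathcal L(u)$ be the infimum of the total length of all connections.

Lemma 1 below provides a universal constant $\sigma\in(0,\infty)$. Put
$$R=\sqrt{N_s/\pi},\qquad \Lambda=\frac{N_s}{\pi}\sqrt{\frac{2\sigma}{N_o}},\qquad \epsilon=\frac R\Lambda=\sqrt{\frac{\pi N_o}{2\sigma N_s}} .$$
In a monocular region, same-eye wiring costs $\frac23N_sR$ per neuron. We normalize the excess over this cost by
$$\mathcal E(u)=\frac{\mathcal L(u)/\text{Area}-\frac23N_sR}{N_o\Lambda}.$$

From now on lengths are measured in units of $\Lambda$, and the torus $\mathbb T$ has side $L$. A sequence of layouts with $N_s/N_o\to\infty$ is *optimal* if $\mathcal E-\inf\mathcal E\to0$ along it. An *island* is a connected component of the left-eye region that lifts to a bounded set in the plane.

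**Theorem.** *Impose the rules above, including uniform output. Fix $f$ and $L$, and let $N_s/N_o\to\infty$. Then $\inf\mathcal E$ tends to a limit $\mathcal E_*$. Every optimal sequence has a subsequence that converges in $L^1$ to the indicator of a region $E$ bounded by finitely many $C^1$ curves.*

*(a) Let $0.4\le f\le0.5$. Then $\mathcal E_*\ge1$. Equality holds exactly when stripes of period $2$ fit on $\mathbb T$, for example when $L$ is an even integer. In that case every such $E$ consists of straight stripes of width $2f$ and period $2$.*

*The lower bound is also uniform in the size of the cortex. For each $\eta>0$ there is $M$ such that $\mathcal E(u)\ge1-\eta$ for all layouts whenever $L\ge M$ and $N_s/N_o\ge M$.*

*(b) Let $0<f\le0.35$. There are $c_0>0$ and $L_0$, depending on $f$, with the following properties for $L\ge L_0$. A slightly strained triangular lattice of circular patches gives $\mathcal E_*\le1-c_0$, and every such $E$ has at least $c_0L^2$ islands.*

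Section A reduces the wire length to a geometric energy. Section B bounds this energy one component at a time, and Section C treats islands. Sections D and E prove (a) and (b). Throughout,
$$a=f,\qquad b=1-f,\qquad \tau=ab,$$
and $P$ denotes perimeter.

### A. The limit of strong eye preference

*Same-eye connections.* In units where $R=1$, the excess same-eye length per unit area is $s_u=u\,e_u+(1-u)\,e_{1-u}$, where
$$e_v(x)=\int_0^\infty\Big[\Big(\pi-\int_{B(x,r)}v\Big)_+-(\pi-\pi r^2)_+\Big]dr .$$
The integrand is nonnegative. For a layout in units of $\Lambda$, put $S_\epsilon(u;\Omega)=\epsilon\int_{\Omega/\epsilon}s_{u(\epsilon\,\cdot)}$.

Let $\chi$ be the indicator of the upper half-plane, and let $Q_T$ be the centered square of side $T$. Define
$$\sigma_\beta=\liminf_{T\to\infty}\ \inf\Big\{\frac1T\int_{Q_T}s_u:\ \int_{Q_T}|u-\chi|\le\beta T^2\Big\},\qquad \sigma=\sup_{\beta>0}\sigma_\beta ,$$
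where $u$ ranges over measurable functions $\mathbb R^2\to[0,1]$.

**Lemma 1.** *We have $0<\sigma<\infty$, and the following hold as $\epsilon\to0$.*

*(i) Let $\Omega$ be $\mathbb T$ or an open square. If $S_\epsilon(u_\epsilon;\Omega)$ is bounded, a subsequence converges in $L^1(\Omega)$ to some $1_E$, and along it $\liminf S_\epsilon\ge\sigma P(E;\Omega)$.*

*(ii) If $E\subset\mathbb T$ has finite perimeter and area $fL^2$, there are layouts $u_\epsilon\to1_E$ of mean $f$ with $\limsup S_\epsilon(u_\epsilon;\mathbb T)\le\sigma P(E)$.*

The proof follows the usual scheme for nonlocal surface tensions (Alberti and Bellettini, 1998), with the blow-up method of Fonseca and Müller (1992). Extra care is needed because connections have no bounded range.

*Proof.* Keeping only $r\le1$ in $e_v$ gives
$$s_u(x)\ge\int(1-|x-y|)_+\big[u(x)(1-u(y))+(1-u(x))u(y)\big]\,dy .$$
The bracket is at least $|u(x)-u(y)|$ and at least $\min(u(x),1-u(x))$. Let $\tilde u$ be a mollification of $u$ with radius $1/2$. Then, pointwise,
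$$|\nabla\tilde u|+|\tilde u-u|+\min(u,1-u)\le Cs_u .$$
After rescaling, compactness in $BV$ gives the subsequence in (i) and the bound $P(E;\Omega)\le C\liminf S_\epsilon$. Applied to a diagonal sequence in the definition of $\sigma$, this gives $\sigma>0$. The choice $u=\chi$ gives $\sigma<\infty$.

For the sharp constant in (i), pass to a weak limit $\mu$ of the measures $S_\epsilon(u_\epsilon;\cdot)$. Take a point $x$ of the reduced boundary of $E$. The disc $B(x,t)$ contains $k-2$ disjoint squares of side $2t/k$ centered on the tangent line and aligned with it. For fixed $k$ and $\beta$, the condition defining $\sigma_\beta$ holds in each square when $t$, and then $\epsilon$, is small. Hence $\mu(\overline B(x,t))\ge2t(1-2/k)\sigma_\beta$. Differentiation of measures gives $\mu(\Omega)\ge\sigma P(E;\Omega)$.

For (ii), fix a small $\eta>0$ and put $K=1/\eta$ and $K'=K/\eta+1$. For any $\beta>0$ there are arbitrarily large $T$ and functions $u$ with
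$$\int_{Q_T}s_u\le(\sigma+\eta)T,\qquad \int_{Q_T}|u-\chi|\le\beta T^2 .$$
By averaging, choose $t\in[(1-2\eta)T,(1-\eta)T]$ such that the integral of $|u-\chi|$ within distance $3K'$ of $\partial Q_t$ is at most $C_\eta\beta T$.

Modify $\chi$ by placing $O(T/K)$ well separated monocular unit discs just outside $Q_t$. Arrange that every point of $\partial Q_t$ has a whole disc of each class within distance $K$. Call the result $u_0$. Its density $s_{u_0}$ is bounded by an absolute constant, and vanishes at distance more than $1$ from the discs and the horizontal axis. Let $u'$ equal $u$ in $Q_t$ and $u_0$ outside. Write $d=\operatorname{dist}(x,\partial Q_t)$.

- If $x\in Q_t$ and $d\ge K'$, the discs give
$$e_{u'}(x)\le e_u(x)+K\Big(\pi-\int_{B(x,d)}u\Big)_+\le\Big(1+\frac K{d-1}\Big)e_u(x).$$
The same holds for the other class, so $s_{u'}\le(1+\eta)s_u$.
- If $d<K'$, both $u'$ and $u_0$ have mass $\pi$ of each class within distance $2K'$ of $x$. Thus
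$$s_{u'}(x)\le s_{u_0}(x)+C_\eta\Big(|u'-u_0|(x)+\int_{B(x,2K')}|u'-u_0|\Big).$$
- Elsewhere $s_{u'}=s_\chi$.

Integrating, we obtain
$$\int_{Q_T}s_{u'}\le(1+\eta)(\sigma+\eta)T+C\eta T+C_\eta(\beta T+1).$$
This is at most $(\sigma+C'\eta)T$ for small $\beta$ and large $T$. Also $u'=\chi$ near $\partial Q_T$, and every neuron farther than $2$ from $\partial Q_T$ finds its partners inside $Q_T$.

For a polygonal $E$, lay copies of this square, scaled by $\epsilon$, along the edges. The uncovered parts near the corners cost $O(\epsilon)$. The mean changes by $O(\epsilon)$. Restore it by inserting one disc of each class with radius of order $\sqrt\epsilon$, at cost $O(\sqrt\epsilon)$. Approximation by polygons of the same area and a diagonal argument finish the proof. ∎

*Other-eye connections.* Let $W(u)$ be the transport distance, with cost equal to length, between $\mu=u/a$ and $\nu=(1-u)/b$. Both have mass $L^2$. Kantorovich duality gives
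$$W(u)=\sup\Big\{\frac1\tau\int(u-f)\phi:\ \phi\text{ is 1-Lipschitz}\Big\}. \tag{2}$$
By (1), the two directions of other-eye wiring are couplings of $\mu$ and $\nu$, with weights $a$ and $b$. Rescaling gives
$$L^2\mathcal E(u)=\frac{S_\epsilon(u;\mathbb T)}{2\sigma}+W_\epsilon(u),\qquad W_\epsilon\ge W . \tag{3}$$
Here $W_\epsilon$ differs from $W$ only through the upper bound on $\gamma$. That bound admits every coupling whose density with respect to $\mu\otimes\nu$ is at most $a\Lambda^2/N_o$, a number that tends to infinity.

It follows that $W_\epsilon-W\to0$ uniformly in $u$. To see this, divide $\mathbb T$ into $n$ squares $Q_i$ of diameter at most $\eta$. On each $Q_i\times Q_j$, replace an optimal coupling by the multiple of $\mu\otimes\nu$ with the same mass. Discard the blocks with $\nu(Q_j)<\eta/n$, multiply by $1-\eta$, and couple the remaining masses independently. The resulting density is at most $n/\eta+1/(\eta L^2)$, and the cost has risen by $O(\eta)$.

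Since $W$ is Lipschitz in $L^1$, Lemma 1 now shows that $L^2\inf\mathcal E$ tends to the minimum of
$$J(E)=\tfrac12P(E)+W(1_E),\qquad |E|=fL^2 . \tag{4}$$
It also shows that optimal sequences subconverge to minimizers of $J$.

Because $W$ is Lipschitz, a minimizer is an almost minimizer of perimeter. By planar regularity theory (Maggi, 2012, Part III), its boundary consists of finitely many disjoint closed $C^1$ curves with bounded curvature. This proves the opening assertions of the Theorem.

Straight stripes of period $\lambda$ have $J/L^2=1/\lambda+\lambda/4$. The minimum is $1$, attained at $\lambda=2$.

### B. The cost of one monocular region

For a set $D$ in the torus or the plane, define
$$G(D,\phi)=\tfrac12P(D)+\int_D\Big(\frac\phi a-1\Big)-\int_{D^c}\Big(\frac\phi b+1\Big)_+ .$$
Let $G(D)$ be the supremum over 1-Lipschitz $\phi\le1$, and let $G_0(D)\le G(D)$ be the supremum over 1-Lipschitz $\phi\le a$. Replacing $\phi$ by $\max(\phi,-b)$ never lowers $G(D,\phi)$.

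If $E$ has components $D_j$, test (2) with the maximum of their test functions. This gives
$$J(E)-L^2\ \ge\ G(E)\ \ge\ \sum_jG(D_j). \tag{5}$$
If $D$ is obtained from $\hat D$ by removing disjoint holes $H_i$, the minimum of the test functions gives
$$G_0(D)\ge G_0(\hat D)+\sum_iG_0(H_i^c). \tag{6}$$
For $F\subset D$ we also have
$$G(D,\phi)\ge G(F,\phi)+\tfrac12\big(P(D)-P(F)\big)+\frac1\tau\int_{D\setminus F}\phi , \tag{7}$$
with equality if $\phi\ge-b$.

Islands and holes may be estimated in the plane. A planar test function is made periodic by taking the supremum of its translates for an island, or their infimum for a hole. This does not lower the value.

*Parallel sets.* Let $D$ be a Jordan domain with piecewise $C^1$ boundary, perimeter $P=2\pi\bar r$ and inradius $\rho\le\bar r$. Let $d$ be the distance to $\partial D$. We use the classical inequalities of Sz.-Nagy (1959) and Hartman (1964):

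- the part of $\{d<t\}$ outside $D$ has area at most $Pt+\pi t^2$;
- for $t\le\rho$, the part inside $D$ has area at most $Pt-\pi t^2$.

Integrating in $t$ gives, for all $t\ge0$,
$$\int_{D^c}(t-d)_+\le\frac{Pt^2}2+\frac{\pi t^3}3,\qquad \int_D(t-d)_+\le\frac{Pt^2}2-\frac{\pi t^3}3+\frac\pi3(t-\bar r)_+^3 . \tag{8}$$

Let $\phi_D$ be the signed distance to $\partial D$, positive inside and truncated above at $1$. If $D$ contains a disc of radius $c$, then $\int_D(\phi_D-a)_+\ge\frac\pi3(\min(c,1)-a)_+^3$. Apply (8) with $t=b$ outside and $t=a$ inside. The terms in $P$ cancel because $a+b=1$, and we obtain
$$G(D,\phi_D)\ge\frac\pi3V(c),\qquad V(c)=-(b-a)+\frac{(\min(c,1)-a)^3}{a}. \tag{9}$$
The negative term $-\frac\pi3(b-a)$ is the saving from curvature mentioned in the Introduction.

Truncating at $a$ instead gives
$$G_0(D)\ge-\frac\pi3(b-a) \tag{10}$$
when $\bar r\ge a$. When $\bar r<a$, the function $\phi=-b$ and the isoperimetric inequality give
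$$G_0(D)\ge\pi\bar r(1-\bar r/a)>0 . \tag{11}$$
So (10) always holds.

*Bands.* A *band* is an annulus that winds around the torus. Lift it to the plane and cut out $n$ periods. The result is a Jordan domain of perimeter $nP+O(1)$. Letting $n\to\infty$ in the inner inequality shows that, inside a band,
$$|\{d<t\}|\le Pt. \tag{12}$$
The complement is also a band. Testing with the signed distance truncated at $a$ therefore gives $G_0\ge0$ for a band. For the whole torus, $\phi=a$ gives $G_0\ge0$.

*Holes.* Let $H$ be a Jordan domain with perimeter $2\pi\bar r$. The function $\phi=a$ gives $G_0(H^c)\ge\pi\bar r(1-\bar r/b)$.

For $0\le s\le a$, take instead $\phi=s-d$ in $H$ and $\phi=\min(s+d,a)$ outside. Use (8) with $t=b+s$ inside and $t=a-s$ outside, and drop the positive term $\pi s^3/(3\tau)$. This gives
$$G_0(H^c)\ge\frac\pi3(b-a)+\pi\Big[s-\frac{\bar rs^2}\tau-\frac{(b+s-\bar r)_+^3}{3b}\Big]. \tag{13}$$
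The first bound for $\bar r\le b$, and (13) with $s=0$ for $\bar r\ge b$, show that $G_0(H^c)\ge0$.

Filling the holes of a connected region in $\mathbb T$ produces a Jordan domain, a band or the whole torus. Hence (5), (6) and (10) give the following.

**Lemma 2.** *For every $f\le1/2$, a region $E$ of area $fL^2$ with $C^1$ boundary and $n$ islands satisfies*
$$J(E)\ge L^2-\frac\pi3(1-2f)\,n .$$

Thus only islands can improve on stripes.

### C. The cost of an island

**Lemma 3.** *Let $0.4\le a\le0.5$. Every planar Jordan domain $D$ with $C^1$ boundary and $P(D)>2.5$ satisfies $G(D)\ge10^{-3}$.*

We will cut two ends off $D$ along inscribed circles and test with the signed distance to what remains. Pruning a shape along its medial axis is a familiar operation in shape analysis (see Liu et al., 2011). Here the depth of the cut is chosen so that its gain can be bounded for ends of any shape.

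The value $G(D)$ is continuous under convergence of $D$ in $L^1$ and in perimeter. We may therefore assume that $\partial D$ is real analytic.

*A length inequality.* For $c\ge0$, let $\delta=\delta(c)$ be the positive root of $\delta(2\delta+3c)=3\tau$, that is,
$$\delta(c)=\tfrac14\big(\sqrt{9c^2+24\tau}-3c\big).$$
It decreases with $c$. Use polar coordinates $(r,\vartheta)$ and put $y=r-c$. For $0\le y_1\le y_2$ with $y_1+y_2=\delta$, define
$$A(y)=c+\frac{y^2(2y+3c)}{3\tau}+\frac{y_1y_2}\delta,\qquad w(y)=(y-y_1)(y_2-y).$$
Then
$$d(A\,d\vartheta)=\frac{2y}{\tau}\,r\,dr\wedge d\vartheta . \tag{14}$$
We claim that along any curve in the ring $y_1\le y\le y_2$, arc length satisfies
$$ds\ge A\,d\vartheta+\sqrt{2w/\tau}\,|dy| . \tag{15}$$

By the Cauchy–Schwarz inequality it suffices to show $1-A^2/r^2\ge2w/\tau$. Put $\theta=\delta/(c+\delta)\in(0,1]$. Since $w=y(\delta-y)-y_1y_2$,
$$r-A=\frac{y(\delta-y)(2\delta+2y+3c)-y_1y_2(2\delta+3c)}{3\tau}\ \ge\ \frac{w\,(2\delta+2y+3c)}{3\tau}.$$
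The ratio $(2\delta+2y+3c)/r$ decreases in $y$ and equals $3+\theta$ at $y=\delta$. Hence $1-A/r\ge\xi$, where $\xi=(3+\theta)w/(3\tau)$.

From $w\le\delta^2/4$ and $\delta^2/(3\tau)=\theta/(3-\theta)$ we get
$$\xi\le\frac{\theta(3+\theta)}{4(3-\theta)}\le\frac12 .$$
Since $A\ge0$, it follows that
$$1-\frac{A^2}{r^2}\ge\xi(2-\xi)\ge\frac w\tau\Big[2+\frac{2\theta}3-\frac{\theta(3+\theta)^2}{12(3-\theta)}\Big]\ge\frac{2w}\tau .$$
The last step uses $(3+\theta)^2\le8(3-\theta)$. This proves (15).

Each full crossing of the ring contributes to the last term of (15) at least
$$\int_{y_1}^{y_2}\sqrt{2w/\tau}\,dy=\frac\pi8\sqrt{2/\tau}\,(y_2-y_1)^2 . \tag{16}$$

*Finding two ends.* We use the structure theorem and the domain decomposition lemma of Choi et al. (1997). For an analytic Jordan domain other than a disc, they give the following facts.

- The centers $z$ of the maximal inscribed discs $B_z=B(z,h(z))$ form a finite tree $\mathcal M$, on which $h$ is continuous.
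- Each such disc touches $\partial D$ at finitely many points.
- The components of $D\setminus\overline B_z$, which we call *lobes*, correspond bijectively to the components $C$ of $\mathcal M\setminus\{z\}$. The lobe of $C$ is $\bigcup_{v\in C}B_v\setminus\overline B_z$.

The *depth* of a lobe is the largest value of $|x-z|-h(z)$ on its closure. It equals
$$\max_{v\in\overline C}\big(|v-z|+h(v)\big)-h(z). \tag{17}$$

There is a point $z\in\mathcal M$ at which two different lobes attain the greatest depth. Suppose not, and at each $z$ draw an arrow toward the unique deepest lobe. The maximizers of $|v-z|+h(v)$ over $\mathcal M$ form a compact set not containing $z$, and they vary upper semicontinuously with $z$. So the arrow has constant direction along each edge, and exactly one edge is directed away from each vertex. The tree would then have as many edges as vertices, which is impossible.

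Fix such a point $z$. Write $h=h(z)$, and let $y_0$ be the greatest depth. Then $\partial D$ lies in the ring $h\le|x-z|\le h+y_0$ and crosses it at least four times. If $D$ is a disc, take $z$ to be its center, $h$ its radius and $y_0=0$.

Put
$$U(c)=\tfrac34\min\big(\delta(c),\ \sqrt{2/\tau}\,\delta(c)^2\big).$$
In the first two cases below we find $c\ge0$ with
$$G(D)\ge\frac\pi3\big(U(c)+V(c)\big). \tag{18}$$

*Case 1: elongated islands, $y_0\ge\delta(h)$.* Walk from $z$ into each of the two deepest branches. At every junction continue into a deepest forward branch. By (17), the depth of the lobe ahead changes continuously, and it tends to zero at the final leaf. So each walk meets a point $z_i$ whose forward lobe $X_i$ has depth exactly $\delta(h_i)$, where $h_i=h(z_i)$.

The lobes $X_1$ and $X_2$ lie in different lobes of $z$, and neither meets $B_{z_1}$ or $B_{z_2}$. Removing them leaves a Jordan domain $F$ that contains both discs.

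The lobe $X_i$ is bounded by an arc $\Gamma_i$ of $\partial D$ and an arc $\Gamma_i'$ of $\partial B_{z_i}$. Apply (15) to $\Gamma_i$ with center $z_i$, $c=h_i$ and $y_1=0$. This arc crosses the ring twice. Stokes' theorem, (14) and (16) give
$$|\Gamma_i|\ge|\Gamma_i'|+\frac2\tau\int_{X_i}\big(|x-z_i|-h_i\big)\,dx+\frac\pi4\sqrt{2/\tau}\,\delta(h_i)^2 .$$
On $X_i$ we have $\phi_F\ge h_i-|x-z_i|$. Therefore (7) gives
$$G(D,\phi_F)\ge G(F,\phi_F)+\frac\pi8\sqrt{2/\tau}\,\big(\delta(h_1)^2+\delta(h_2)^2\big).$$
Together with (9), this proves (18) for $c=\max(h_1,h_2)$.

*Case 2: rounded islands, $y_0<\delta(h)$ and $2h+y_0\ge\delta(0)$.* By continuity there is $c\in[0,h]$ with $2c+\delta(c)=2h+y_0$. Put $y_1=h-c$ and $y_2=y_1+y_0$, so that $y_1+y_2=\delta(c)$.

Let $F=B(z,c)$, with $\phi_F=\min(c-|x-z|,1)$. Applying (15) to all of $\partial D$ gives
$$P(D)\ge2\pi c+\frac{2\pi y_1y_2}\delta+\frac2\tau\int_{D\setminus F}y\,dx+\frac\pi2\sqrt{2/\tau}\,y_0^2 .$$
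Put $t=y_0/\delta\le1$, so that $y_1y_2=\delta^2(1-t^2)/4$. By (7),
$$G(D,\phi_F)-G(F,\phi_F)\ge\frac\pi4\Big[(1-t^2)\,\delta+t^2\sqrt{2/\tau}\,\delta^2\Big]\ge\frac\pi3U(c).$$
Together with (9), this again proves (18).

*Case 3: small islands, $y_0<\delta(h)$ and $2h+y_0<\delta(0)$.* Here $\delta_0=\delta(0)=\sqrt{3\tau/2}$ lies in $[0.6,0.613]$. Use $\phi=-|x-z|$ and $F=\emptyset$ in (7). This gives
$$G(D)\ge\frac12\oint_{\partial D}\Big(ds-\frac{r^3}{\delta_0^2}\,d\vartheta\Big)-\frac{\pi b^2}3 ,\qquad \frac{\pi b^2}3<0.38 .$$

If $h+y_0\le0.45$, the first term is at least $\frac12(1-0.45^2/0.36)P(D)>0.54$.

Otherwise $h<0.165$, so $\partial D$ crosses the ring $0.165\le r\le0.45$ at least four times. The integrand is everywhere at least $\sqrt{1-r^4/\delta_0^4}\,|dr|$, and the square root exceeds $0.82$ in this ring. The first term is then at least $2(0.285)(0.82)>0.46$.

Either way, $G(D)>0.08$.

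*The numerical inequality.* It remains to show that $U+V\ge10^{-3}$. For $c\ge1$ we have $V=b^3/a-(b-a)\ge a^2$.

The function $U$ decreases with $c$. It increases with $a$, because $\tau$ and $\delta/\sqrt\tau$ do. The function $V$ increases with $c$. For $c\le0.8$ it also increases with $a$, since
$$\partial_aV=2-\frac{3(c-a)^2}a-\frac{(c-a)^3}{a^2}>0 .$$
On an interval $[c_1,c_2]$ with $c_1\le0.8$, it therefore suffices to evaluate $U(c_2)+V(c_1)$ at $a=0.4$. All entries below are rounded down.

| $[c_1,c_2]$ | $U(c_2)$ | $V(c_1)$ |
|---|---|---|
| $[0,\,0.15]$ | 0.3734 | −0.3600 |
| $[0.15,\,0.45]$ | 0.2631 | −0.2391 |
| $[0.45,\,0.57]$ | 0.2070 | −0.1997 |
| $[0.57,\,0.61]$ | 0.1910 | −0.1878 |
| $[0.61,\,0.64]$ | 0.1800 | −0.1769 |
| $[0.64,\,0.68]$ | 0.1666 | −0.1655 |
| $[0.68,\,0.74]$ | 0.1489 | −0.1452 |
| $[0.74,\,0.80]$ | 0.1337 | −0.1018 |
| $[0.80,\,1]$ | 0.0959 | −0.0400 |

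Every row sums to more than $10^{-3}$. This proves Lemma 3. ∎

### D. Optimality of stripes

Let $0.4\le f\le0.5$, so that $\tau\ge0.24$.

*No component saves wire.* Let $D\ne\mathbb T$ be a connected region with $C^1$ boundary. We claim that $G(D)\ge0$, with strict inequality unless $D$ is a band without holes.

First fill every hole $H$ with $\bar r<0.2$. By the equality case of (7), this lowers $G$ by at least
$$\tfrac12P(H)-|H|/\tau\ge\pi\bar r(1-\bar r/\tau)>0 .$$

For each remaining hole, the bracket in (13) can be made positive. If $\bar r>b$, take $s$ small. If $0.2\le\bar r\le b$, take $s=0.1$; the bracket is then at least $0.1-0.025-0.125/1.8>0$. So if any hole remains, (6) and (10) give $G>0$.

If no hole remains, there are three possibilities. A Jordan domain has $G>0$ by (11) or Lemma 3, since $2\pi a>2.5$. A band and the whole torus have $G\ge0$. This proves the claim.

By (5), every minimizer satisfies $J(E)\ge L^2$. Hence $\mathcal E_*\ge1$, with equality whenever stripes of period $2$ fit.

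*The equality case.* Suppose that $J(E)=L^2$. Then all components of $E$, and hence of $E^c$, are bands. Let $d$ be the distance to $\partial E$ and write $P=P(E)$. By (12),
$$\int_Ed\ge\int_0^\infty(|E|-Pt)_+\,dt=\frac{|E|^2}{2P},$$
and likewise for $E^c$. Testing (2) with the signed distance gives
$$J(E)\ge\frac P2+\frac1a\int_Ed+\frac1b\int_{E^c}d\ge\frac P2+\frac{L^4}{2P}\ge L^2 .$$
Equality forces $P=L^2$, $d\le a$ on $E$, and $d\le b$ on $E^c$. It also forces the signed distance to be optimal in (2).

An optimal coupling is then supported on pairs $(x,x')$ at distance $d(x)+d(x')$. Such points share a nearest point on $\partial E$, and nearest points are unique almost everywhere. So $1_E/a$ and $1_{E^c}/b$ have the same image under nearest-point projection.

Let $l\le a$ and $l'\le b$ be the lengths of the inner and outer normal segments that project to a given boundary point, and let $\kappa$ be the curvature there. By the area formula, the common image has density
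$$m=\frac{l-\kappa l^2/2}a=\frac{l'+\kappa l'^2/2}b$$
with respect to arc length. The first expression is less than $1$ if $\kappa>0$, and the second is less than $1$ if $\kappa<0$. Thus $m\le1$. But $\int m\,ds=L^2=P$.

Hence $\kappa=0$, $l=a$ and $l'=b$ almost everywhere. So $E$ consists of straight stripes of width $2a$ and period $2$.

*Uniformity in the size of the cortex.* By (5), the claim above and smooth approximation, $G(F)\ge0$ for every $F\subset\mathbb T$ of finite perimeter, whatever its area.

Fix $T$. For $\epsilon<\epsilon_0(T)$, every layout $u$ and every square $Q$ of side $T$ admit a set $F_Q\subset Q$ with
$$\tfrac12P(F_Q;Q)+\frac1\tau\int_Q|u-1_{F_Q}|\le\frac{S_\epsilon(u;Q)}{2\sigma}+1 .$$
Indeed, a sequence of counterexamples would have bounded energy, by comparison with $F_Q=\emptyset$. It would then contradict Lemma 1(i).

Pack $\mathbb T$ with such squares, leaving an area of at most $2LT$ uncovered, and let $F=\bigcup F_Q$. For 1-Lipschitz $\phi$ with $-b\le\phi\le1$, equations (2) and (3) give
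$$L^2\mathcal E(u)\ge L^2+G(F,\phi)-C\,(L^2/T+LT).$$
Take the supremum over $\phi$. Choosing $T$ large, and then $L$ large and $\epsilon$ small, completes the proof of (a).

### E. Patches below 35%

Let $f\le0.35$. Tile the plane with regular hexagons of unit area, and put a left-eye disc of radius $r_0=\sqrt{f/\pi}$ at the center of each. The apothem $p$ satisfies $p^2=1/(2\sqrt3)$. The mean distance to the center of a hexagon is
$$\bar m=p^3\big(\tfrac43+\ln3\big)=0.37719\ldots$$

By symmetry it suffices to specify the connections in the sector $0\le\vartheta\le\pi/6$. For $0\le q\le1$, connect the point with polar coordinates $(r,\vartheta)=(r_0\sqrt q,\vartheta)$ to the point $(r',\vartheta')$ given by
$$(1-f)\,\vartheta=\pi p^2\tan\vartheta'-f\vartheta',\qquad r'^2=r_0^2+q\,(p^2\sec^2\vartheta'-r_0^2).$$
This map carries the uniform distribution on the disc to the uniform distribution on the rest of the hexagon.

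The function $|\pi p^2\tan\vartheta'-\vartheta'|$ is largest where $\cos^2\vartheta'=\pi p^2$, and there it is less than $0.0195$. Hence $|\vartheta-\vartheta'|\le0.03$. Since $r'\ge p\sqrt q$, each connection has length at most
$$r'-r+\frac{(\vartheta-\vartheta')^2}{2(1/r-1/r')}\ \le\ r'-r+\frac{0.0009\sqrt q}{2(1/r_0-1/p)} .$$
The last term has mean less than $0.0003$. Per unit area, the perimeter $P_1$ and the transport cost $W_1$ therefore satisfy
$$P_1W_1\le2\pi r_0\Big(\frac{\bar m-2r_0/3}{1-\pi r_0^2}+0.0003\Big).$$
The right side increases with $r_0$ on $[0,0.334]$, because $\bar m(1+\pi r_0^2)>4r_0/3$ there. At $f=0.35$ it is at most $2.0972\times0.23828<0.4998$.

Dilating the pattern by a factor $\lambda$ gives energy $P_1/(2\lambda)+\lambda W_1$ per unit area. The minimum over $\lambda$ is $\sqrt{2P_1W_1}<1$.

A linear map within $O(1/L)$ of the identity makes the dilated pattern periodic on $\mathbb T$. It preserves the area fraction and changes the energy per unit area by $O(1/L)$. So $\mathcal E_*$ stays below $1$ by a fixed amount for large $L$. By Lemma 2, every minimizer has at least
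$$\frac{3(1-\mathcal E_*)}{\pi(1-2f)}\,L^2$$
islands. This proves (b) and completes the proof of the Theorem. ∎

## III. DISCUSSION

### A. Comparison with experiment

From the *Cebus* data of Rosa et al. (1992), Chklovskii and Koulakov (1999) placed the transition at fractions $0.32$–$0.42$ on one meridian and $0.33$–$0.43$ on another. Both ranges contain our interval $[0.35,0.40]$. The interval involves no fitted parameter, because the surface tension $\sigma$ only sets the unit of length. The comparison assumes that $N_s/N_o$ is large enough for the limit to apply, and we have not estimated how large that must be.

The Theorem also determines the period of the stripes. At unit neuron density it is
$$2\Lambda=\frac{2\sqrt{2\sigma}}{\pi}\,\frac{N_s}{\sqrt{N_o}}$$
throughout $0.4\le f\le0.6$. Within this window, a change in the balance of the eyes changes the widths of the stripes but not their period, to leading order.

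### B. Further development of the theory

First, the Theorem does not cover the original model without uniform output. That rule is what turns other-eye wiring into a transport distance. It would be useful to know how much variation in output between neurons is compatible with the same conclusions.

Second, we have not determined the optimal pattern for $0.35<f<0.40$, nor shown that the islands below $0.35$ form a triangular lattice. Replacing the hexagonal cell by a disc gives $P_1W_1=\frac43\sqrt f/(1+\sqrt f)$, which equals $1/2$ at $f=9/25$. This suggests a transition near $0.36$, although elongated patches may intervene.

Third, the geometric argument of Sections B–E applies to any planar two-phase system governed by the energy (4). For the copolymer energy of Peletier and Veneroni, posed on a torus with each phase normalized to the same mass, it extends the optimality of stripes from equal fractions to all fractions between $0.4$ and $0.6$.
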